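# Branching Characteristics in Nonconvex Hamilton-Jacobi Theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Viscosity solutions of Hamilton-Jacobi equations are studied for Hamiltonians and initial costs that are Lipschitz continuous in the state and costate but need not be convex or concave in either. A global method of characteristics is obtained by letting Hamiltonian trajectories merge in pairs along a binary tree, with their costates averaged. A number is shown to be the value of the viscosity solution if and only if it is a limit of actions of such trees that survives all vanishing, branch-dependent perturbations of the data. The surviving terminal costates include all lower and upper subgradients, and their convex hull is the Clarke gradient. Trees with $m$ levels give the value to order $m^{-1/2}$, up to a factor logarithmic in $m$ and the dimension. This exponent is optimal when the Hamiltonian may depend on time.

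**Keywords.** Nonconvex Hamiltonians, viscosity solutions, method of characteristics, nonsmooth Hamiltonian dynamics, minimax duality, differential games.

**AMS subject classification.** Primary: 49L25. Secondary: 35F21, 49J52, 49N70.

## 1. Introduction

Value functions in optimal control and differential games are governed by the Cauchy problem

$$D_tV+H(t,x,\nabla V)=0,\qquad V(0,\cdot)=g, \tag{1.1}$$

understood in the viscosity sense [1], [2]. The oldest way of solving it is to follow the Hamiltonian system

$$\dot x=\nabla_yH(t,x,y),\qquad -\dot y=\nabla_xH(t,x,y),\qquad y(0)=\nabla g(x(0)), \tag{1.2}$$

and assign to the endpoint $x(\tau)$ the *action*

$$g(x(0))+\int_0^\tau\big[\langle y,\dot x\rangle-H(t,x,y)\big]\,dt. \tag{1.3}$$

Ordinarily this works only until trajectories cross. Rockafellar and Wolenski [3] found a setting where it works for all time. They take $g$ convex and $H$ time-independent, concave in $x$ and convex in $y$, under growth conditions. A subgradient form of (1.2) then produces exactly the values and subgradients of $V(\tau,\cdot)$. The reason is that the underlying problem of Bolza has no duality gap.

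In games, $H$ is usually neither convex nor concave in $y$, and two things go wrong. The value $V(\tau,\xi)$ need not be the action of any trajectory ending at $\xi$ [4]. Also, when several trajectories end there, neither the least nor the greatest action is the right choice in general. The variational solution of Chaperon and Viterbo [5], [6] chooses among them by a topological minimax, but it can differ from $V$ [7], [8].

Our starting point is a feature of the convex case. Because the subgradient sets there are convex, two trajectories that meet can be merged, with their costates and actions averaged, without producing anything new. We show that, for arbitrary Lipschitz data, merging repairs both failures. It supplies enough characteristics to approximate the values and subgradients of $V$. It also makes every wrong value removable by a small perturbation, while the right value cannot be removed. Hence $V$ is characterized by Hamiltonian dynamics alone, on any finite time interval. Convex duality is replaced by a minimax theorem in which each side responds continuously to the other.

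Several earlier approaches are related. Wei [8] and Roos [9] recover $V$ by restarting the variational solution at short intervals, which requires a new function to be selected at each restart. Subbotin [10] uses characteristic inclusions in which the costate is a free parameter. Melikyan [11] adds special characteristics along singular surfaces. Formulas based on single trajectories are conjectured in [12].

The idea of costates that obey Hamilton's equations in the mean is not new. It underlies Evans's adjoint method for nonconvex equations [13], [14] and the theory of forward-backward stochastic equations [15]. Random programs give the value of linear-convex games in [16]. What we add is approximation by exact Hamiltonian trajectories on a tree fixed independently of the data, an explicit error bound, and a necessary and sufficient rule of selection.

We keep to Lipschitz data, so the infinite values admitted in [3] are not covered. Hamiltonians with faster growth in $y$ are reduced to our setting in §6. The trees are exponentially large, and no claim of computational efficiency is made.

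## 2. Hypotheses and Main Results

A horizon $\tau>0$ is fixed throughout.

**Basic Assumptions.**

(A0) *The function $g:\mathbb R^n\to\mathbb R$ is Lipschitz continuous with constant $\gamma>0$.*

(A1) *The function $H:[0,\tau]\times\mathbb R^n\times\mathbb R^n\to\mathbb R$ is continuous, and there are constants $\alpha\ge0$ and $\beta>0$ such that*
$$|H(t,x,y)-H(t,x',y')|\le\alpha|x-x'|+\beta|y-y'|.$$

Under these assumptions, (1.1) has a unique continuous viscosity solution $V$, and $V_t:=V(t,\cdot)$ is Lipschitz continuous with constant $\Lambda(t):=\gamma+\alpha t$; see [1], [10]. We put $\Lambda=\Lambda(\tau)$.

For a Lipschitz function $f$, let $\partial f$ denote the general (limiting) subgradients of [17], and let $\tilde\partial f=-\partial[-f]$ denote the upper ones. The convex hull $\operatorname{con}\partial f$ is Clarke's generalized gradient. Subgradients of Hamiltonians are taken jointly in $(x,y)$.

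Let $m\ge1$ and $h=\tau/m$. A *branch* of level $|e|=k\in\{1,\dots,m\}$ is a word $e\in\{+,-\}^k$. It has weight $2^{-k}$ and occupies the interval
$$I_k=[\tau-kh,\ \tau-(k-1)h].$$
Thus $2^m$ branches start at time $0$, and the branches $e+$ and $e-$ merge into $e$.

A *system* $\mathcal S$ of order $m$ consists of the following data. Each branch $e$ has a continuous Hamiltonian $H_e$ on $I_{|e|}\times\mathbb R^{2n}$, Lipschitz in $(x,y)$ uniformly in $t$. Each branch of level $m$ has a Lipschitz function $g_e$. The Lipschitz constants are unrestricted, but we require finiteness of the *deviation*

$$\operatorname{dev}\mathcal S:=\sum_{|e|=m}2^{-m}\sup|g_e-g|+\sum_e2^{-|e|}\,h\,\sup|H_e-H|. \tag{2.1}$$

The *exact* system has $H_e=H$ and $g_e=g$ on all branches.

A *characteristic tree* of $\mathcal S$ is a family of absolutely continuous arcs $(x_e,y_e)$ on the intervals $I_{|e|}$ such that

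$$(-\dot y_e,\dot x_e)\in\operatorname{con}\partial H_e(t,x_e,y_e)\quad\text{for a.e. }t, \tag{2.2}$$
$$y_e(0)\in\operatorname{con}\partial g_e(x_e(0))\quad\text{when }|e|=m, \tag{2.3}$$
$$x_e=x_{e+}=x_{e-},\quad y_e=\tfrac12(y_{e+}+y_{e-})\quad\text{at }t=\tau-|e|h,\ \text{when }|e|<m. \tag{2.4}$$

We impose (2.4) for the empty word too, where it defines the terminal state $\xi$ and terminal costate $\eta$. The action of the tree is

$$\zeta=\sum_{|e|=m}2^{-m}g_e(x_e(0))+\sum_e2^{-|e|}\int_{I_{|e|}}\big[\langle y_e,\dot x_e\rangle-H_e(t,x_e,y_e)\big]dt. \tag{2.5}$$

The *front* $M(\mathcal S)$ is the set of all triples $(\xi,\eta,\zeta)$ obtained in this way. We call a triple *persistent* if its distance from $M(\mathcal S_m)$ tends to $0$ for every sequence of systems $\mathcal S_m$ of order $m$ with $\operatorname{dev}\mathcal S_m\to0$. This definition makes no reference to (1.1).

**Theorem 2.1** (global method of characteristics). *Assume (A0) and (A1).*

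(a) *If $\eta\in\partial V_\tau(\xi)\cup\tilde\partial V_\tau(\xi)$, then $(\xi,\eta,V_\tau(\xi))$ is persistent.*

(b) *If $(\xi,\eta,\zeta)$ is persistent, then $\zeta=V_\tau(\xi)$ and $\eta\in\operatorname{con}\partial V_\tau(\xi)$.*

*Thus over each $\xi$ there is exactly one persistent action, namely $V(\tau,\xi)$, and the convex hull of the persistent costates is $\operatorname{con}\partial V_\tau(\xi)$.*

This theorem will be proved in §5. Wherever $V_\tau$ or $-V_\tau$ is subdifferentially regular, it identifies the persistent costates exactly, with no need for a convex hull.

When the data also satisfy the hypotheses of [3], nothing has to be discarded. The inclusion (2.2) is then the Hamiltonian system of that paper [3; Proposition 6.1]. Applying [3; Theorem 6.8] level by level shows that, for every $m$, the exact front consists of the triples $(\xi,\eta,V_\tau(\xi))$ with $\eta\in\partial V_\tau(\xi)$. In general, persistence resembles the stability properties of the homological subdifferential [18] and of supports in symplectic topology [19]. We use neither theory.

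The next result is quantitative. Put

$$\varepsilon_m:=6\beta\Lambda\tau\sqrt{q/m},\qquad q:=\lceil\log_2(8nm)\rceil. \tag{2.6}$$

**Theorem 2.2** (error bound). *Under (A0) and (A1), for every system $\mathcal S$ of order $m$ and every $\xi$, there is a characteristic tree ending at $\xi$ whose action satisfies*
$$|\zeta-V(\tau,\xi)|\le\operatorname{dev}\mathcal S+\varepsilon_m.$$

The proof is in §4. Example 6.1 will show that the exponent of $m$ cannot be improved, even for exact systems.

In the opposite direction, a small perturbation can make the classical method valid all the way to time $\tau$. Call $\varphi$ *admissible* if it is $C^\infty$ with bounded derivatives of every positive order. Say that $\mathcal S$ *produces* $\varphi$ if exactly one characteristic tree ends at each $\xi$, and that tree has $\eta=\nabla\varphi(\xi)$ and $\zeta=\varphi(\xi)$.

**Theorem 2.3** (removal of folds). *Under (A0) and (A1), every admissible $\varphi$ satisfies*
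$$\lim_{m\to\infty}\ \inf\{\operatorname{dev}\mathcal S\mid \mathcal S\text{ has order }m\text{ and produces }\varphi\}=\sup|\varphi-V_\tau|.$$

This will be proved in §5. All three theorems depend on a substitute for convex duality.

For $l\ge1$, divide each $I_k$ into $l$ equal parts. Let $Z$ be the finite-dimensional space of families $v=(v_e)$ in which $v_e:I_{|e|}\to\mathbb R^n$ is constant on each part. Given $\xi$ and $v,y\in Z$, let $x$ be the family of arcs with velocity $v$ that is continuous at the junctions and ends at $\xi$. Let $A(\xi,v,y)$ be the expression (2.5) for the exact system.

**Theorem 2.4** (duality with continuous responses). *Under (A0) and (A1), for all $m$ and $l$ there are continuous mappings $\Psi_0,\Phi_0:\mathbb R^n\times Z\to Z$, with $\Psi_0$ bounded, such that*

$$A(\xi,\Psi_0(\xi,y),y)\le V_\tau(\xi)+\varepsilon_m,\qquad A(\xi,v,\Phi_0(\xi,v))\ge V_\tau(\xi)-\varepsilon_m \tag{2.7}$$

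*for all $\xi$, $v$ and $y$. Consequently*

$$V_\tau(\xi)-\varepsilon_m\le\sup_\Phi\inf_vA(\xi,v,\Phi(v))\le\inf_\Psi\sup_yA(\xi,\Psi(y),y)\le V_\tau(\xi)+\varepsilon_m, \tag{2.8}$$

*where $\Phi$ ranges over all continuous mappings $Z\to Z$, and $\Psi$ over all bounded continuous ones.*

Unlike the strategies in [2], the responses in (2.8) may depend on the opponent's entire choice, at all times and on all branches. Continuity takes the place of nonanticipation. For continuous decision rules in static minimax theory, see [20; Chapter 6].

## 3. Continuous Responses and Duality

We regard a family indexed by branches as a function of $t$ and a uniformly random word $\omega\in\{+,-\}^m$. For $t\in I_k$, the branch in use consists of the first $k$ digits of $\omega$. Weighted sums over branches then become expectations, denoted by $E$.

We also use a *sign symmetry*. Replacing $g$ and $H(t,x,y)$ by $-g$ and $-H(t,x,-y)$, and likewise on each branch, reverses the signs of $V$, the costates and the actions.

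The viscosity property enters only through the following form of Subbotin's stability conditions [10]. Let $B$ be the closed ball of radius $\beta$ about the origin.

**Lemma 3.1** (one-step inequality). *For $0\le t-s<t\le\tau$, any $z,p\in\mathbb R^n$ and $\varsigma=\pm1$, one has*
$$\min_{w\in B}\ \varsigma\Big[V(t-s,z-sw)+s\langle p,w\rangle-\int_{t-s}^tH(r,z,p)\,dr\Big]\le\varsigma V(t,z)+\alpha\beta s^2.$$

**Proof.** By sign symmetry we may take $\varsigma=-1$. Let $a$ be the maximum of $V(t-s,z-sw)+s\langle p,w\rangle$ over $w\in B$, and set
$$b(r,x)=a+\langle p,x-z\rangle+\int_{t-s}^r\big[\alpha\beta s-H(r',z,p)\big]dr'.$$
On the cone where $r\ge t-s$ and $|x-z|\le\beta(t-r)$, we have $D_rb+H(r,x,\nabla b)\ge0$. On its base, $V\le b$. The claim is that $V(t,z)\le b(t,z)$.

If not, then for small $\kappa>0$ the function $f=V-b-\kappa(r-t+s)$ is positive at some $(r_0,z)$ with $t-s<r_0<t$. Take $0<\kappa'<\beta(t-r_0)$ and let
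$$\vartheta(r,x)=\beta(t-r)-\sqrt{|x-z|^2+\kappa'^2}.$$
For small $\kappa''>0$, the maximum of $f+\kappa''\log\vartheta$ over $\{\vartheta>0,\ r\ge t-s\}$ is attained off the base. There the subsolution inequality gives
$$D_rb+\kappa+\kappa''\beta/\vartheta+H\big(r,x,p-\kappa''\nabla\vartheta/\vartheta\big)\le0.$$
Since $|\nabla\vartheta|\le1$, the left side is at least $\kappa$, a contradiction. $\square$

The minimizer in Lemma 3.1 cannot usually be chosen continuously in $(z,p)$. Branching overcomes this, because different branches can switch at different places. We use shifted grids as in Kolmogorov [21]. The principle that splitting a measure space can replace convexity in selection problems goes back to [22].

**Lemma 3.2** (continuous selection in the mean). *Let $f:\mathbb R^d\times B\to\mathbb R$ be continuous, and Lipschitz in its first argument uniformly in the second. For $N\ge2$ and $\kappa>0$, there are continuous mappings $w^1,\dots,w^N:\mathbb R^d\to B$ such that, for all $u$,*
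$$\frac1N\sum_{i=1}^Nf(u,w^i(u))\le\min_Bf(u,\cdot)+\kappa+\frac dN\Big[\max_Bf(u,\cdot)-\min_Bf(u,\cdot)\Big].$$

**Proof.** For $a>0$, let $G_i$ consist of the points all of whose coordinates are at distance at least $a/(2N)$ from $a(\mathbb Z+i/N)$. This set is a locally finite union of disjoint closed cubes. Each coordinate of a point violates the condition for at most one $i$. Hence each point belongs to at least $N-d$ of the sets $G_i$.

On each cube of $G_i$, let $w^i$ be a fixed minimizer for the center of the cube. For small $a$, this choice is $\kappa$-optimal throughout the cube. Extend $w^i$ to $\mathbb R^d$ by Tietze's theorem, followed by projection onto $B$. $\square$

**Proof of Theorem 2.4.** We construct both responses at once, with $\varsigma=1$ for $\Psi_0$ and $\varsigma=-1$ for $\Phi_0$. As in Krasovskii and Subbotin [23], the state is compared with an auxiliary *guide*.

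*Construction.* Group the levels into $J=\lceil m/q\rceil$ consecutive blocks of $q$ levels, the last possibly shorter. Block $j$ occupies $[t_j,t_{j-1}]$, where $t_0=\tau$ and $t_J=0$, and has length $s_j$. For $j<J$, its digits determine a label $i_j$ that is uniform on $\{1,\dots,2^q\}$ and independent of the digits of the preceding blocks. Put
$$\theta=\sqrt{q/m},\qquad\lambda=\sqrt2\,\beta\tau\theta,\qquad\rho(d)=\sqrt{\lambda^2+|d|^2}.$$
Then $|\nabla\rho|\le1$ and $\nabla^2\rho\le\lambda^{-1}I$. Fix $\kappa>0$, and let $w_j^i$ be the mappings given by Lemma 3.2, with $N=2^q$ and parameter $(z,p)\in\mathbb R^{2n}$, for
$$f_j(z,p,w)=\varsigma\big[V(t_j,z-s_jw)+s_j\langle p,w\rangle\big].$$

Write $x_j=x(t_j)$ and $d_j=x_j-z_j$. Start the guide at $z_0=\xi$ and set
$$p_j=\varsigma\Lambda(t_j)\nabla\rho(d_{j-1}),\qquad w_j=w_j^{i_j}(z_{j-1},p_j),\qquad z_j=z_{j-1}-s_jw_j.$$
For $j=J$, take instead any exact minimizer $w_J$ of $f_J(z_{J-1},p_J,\cdot)$. With $\Pi$ the projection onto $B$, define the response on block $j$ by

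$$v=-\beta\,\frac{y-p_j}{\max\{|y-p_j|,\kappa\}}\quad(\varsigma=1),\qquad\qquad y=p_j+\frac{v-\Pi v}{\kappa}\quad(\varsigma=-1). \tag{3.1}$$

By induction, $x_{j-1}$, $z_{j-1}$ and $p_j$ depend only on the digits of blocks $1,\dots,j-1$. They are also continuous functions of $\xi$ and the opponent's choice. Since $w_J$ is not used in (3.1), both responses are continuous mappings into $Z$. The first satisfies $|v|\le\beta$.

*Estimate for one block.* Let
$$a_j=\int_{t_j}^{t_{j-1}}\big[\langle p_j,v\rangle-H(t,x,p_j)\big]dt,\qquad r_j=\int_{t_j}^{t_{j-1}}(|v|-\beta)_+\,dt,$$
$$P_j=\varsigma V(t_j,z_j)+\Lambda(t_j)\rho(d_j).$$
We have $d_j-d_{j-1}=s_jw_j-\int v\,dt$, with the integral over the block. This vector has norm at most $2\beta s_j+r_j$, so Taylor's inequality gives
$$\Lambda(t_j)\rho(d_j)\le\Lambda(t_j)\rho(d_{j-1})+\varsigma\Big\langle p_j,\ s_jw_j-\int v\,dt\Big\rangle+\frac{\Lambda(2\beta s_j+r_j)^2}{2\lambda}.$$
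On the block, $|x(t)-z_{j-1}|\le\rho(d_{j-1})+\beta(t_{j-1}-t)+r_j$. Using (A1) and $\Lambda(t_j)+\alpha s_j=\Lambda(t_{j-1})$, we obtain

$$\begin{aligned}\varsigma a_j+P_j\le{}&f_j(z_{j-1},p_j,w_j)-\varsigma\int_{t_j}^{t_{j-1}}H(t,z_{j-1},p_j)\,dt+\Lambda(t_{j-1})\rho(d_{j-1})\\&+\tfrac12\alpha\beta s_j^2+\alpha s_jr_j+\frac{\Lambda(2\beta s_j+r_j)^2}{2\lambda}.\end{aligned}$$

Because $|p_j|\le\Lambda$, the oscillation of $f_j(z_{j-1},p_j,\cdot)$ on $B$ is at most $4\beta\Lambda s_j$. Also $8n2^{-q}\le1/m$. Condition on the preceding blocks and apply Lemmas 3.2 and 3.1. The result is
$$E[\varsigma a_j+P_j]\le E\big[P_{j-1}+Q_j(r_j)\big]+\kappa,$$
where
$$Q_j(r)=\frac{\Lambda(2\beta s_j+r)^2}{2\lambda}+\alpha s_jr+\tfrac32\alpha\beta s_j^2+\frac{\beta\Lambda s_j}{m}.$$

*Summation.* We have $P_0=\varsigma V_\tau(\xi)+\Lambda\lambda$, while $P_J\ge\varsigma g(x(0))$ by (A0). Therefore

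$$\varsigma E\Big[g(x(0))+\sum_ja_j\Big]\le\varsigma V_\tau(\xi)+\Lambda\lambda+\sum_jE\,Q_j(r_j)+J\kappa. \tag{3.2}$$

Since $\sum_js_j^2\le\tau^2\min\{\theta^2,1\}$, $\alpha\tau\le\Lambda$ and $1/m\le\theta$, we get

$$\Lambda\lambda+\sum_jQ_j(0)\le\big(2\sqrt2+\tfrac52\big)\beta\Lambda\tau\theta<\varepsilon_m. \tag{3.3}$$

When $\varsigma=1$, all $r_j$ vanish, and (3.1) gives
$$\langle y,v\rangle-H(t,x,y)\le\langle p_j,v\rangle-H(t,x,p_j)+\beta\kappa.$$
With (3.2) and (3.3), this proves the first inequality in (2.7) for small $\kappa$.

When $\varsigma=-1$, (3.1) gives
$$\langle y,v\rangle-H(t,x,y)\ge\langle p_j,v\rangle-H(t,x,p_j)+\kappa^{-1}(|v|-\beta)_+^2.$$
The integral of the last term over block $j$ is at least $r_j^2/(\kappa s_j)$. By (3.2),
$$A\ge V_\tau(\xi)-\Lambda\lambda-J\kappa-\sum_j\sup_{r\ge0}\Big\{Q_j(r)-\frac{r^2}{\kappa s_j}\Big\}.$$
Each supremum tends to $Q_j(0)$ as $\kappa\searrow0$. This proves the second inequality in (2.7) for small $\kappa$, independently of $\xi$ and $v$.

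Only the middle inequality in (2.8) remains. Given $\Phi$ and $\Psi$, the continuous mapping $\Phi\circ\Psi$ is bounded, so it has a fixed point $\bar y$ by Brouwer's theorem. The pair $(\Psi(\bar y),\bar y)$ lies on the graphs of both responses. Its action therefore lies between the infimum for $\Phi$ and the supremum for $\Psi$. $\square$

## 4. Critical Points and Hamiltonian Dynamics

To pass from responses to trajectories, we use a variant of Rabinowitz's saddle point theorem [24]. For a function $F$ on a product $U\times Z$ of Euclidean spaces, define
$$c(F):=\inf_{\Psi,\Theta}\ \sup_{y\in Z}F\big(\Psi(y),\,y+\Theta(y)\big),$$
where $\Psi:Z\to U$ and $\Theta:Z\to Z$ are bounded and continuous. Changing $F$ uniformly by at most $\delta$ changes $c(F)$ by at most $\delta$.

**Lemma 4.1** (critical value). *Let $F$ be $C^\infty$, with $\nabla F$ the sum of an invertible linear mapping and a bounded one. Suppose there are continuous mappings $\Psi_1$ and $\Phi_1$, with $\Psi_1$ bounded, and real numbers $c^\pm$ such that*
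$$F(\Psi_1(y),y)\le c^+\ \text{ for all }y,\qquad F(u,\Phi_1(u))\ge c^-\ \text{ for all }u.$$
*Then $c(F)$ lies in $[c^-,c^+]$ and is a critical value of $F$.*

**Proof.** Clearly $c:=c(F)\le c^+$. For any $\Psi$ and $\Theta$, Brouwer's theorem provides $y$ with $y+\Theta(y)=\Phi_1(\Psi(y))$. Hence $c\ge c^-$.

Suppose $c$ is not critical. Since $|\nabla F|\to\infty$ at infinity, there is $\kappa>0$ such that $|\nabla F|\ge\kappa$ wherever $|F-c|\le\kappa$. Follow the vector field $-\nabla F/\max\{|\nabla F|,\kappa\}$ for time $2$. This moves points by at most $2$ and carries $\{F\le c+\kappa\}$ into $\{F\le c-\kappa\}$. It turns a $\kappa$-optimal pair $(\Psi,\Theta)$ into another bounded continuous pair whose supremum is at most $c-\kappa$, which is impossible. $\square$

Fix a system $\mathcal S$. Mollify $g_e$ and $H_e$ in the state and costate variables with radius $1/l$, obtaining $g^l_e$ and $H^l_e$. Let $A_l(\xi,v,y)$ be the corresponding action, on the space $Z$ with $l$ subdivisions. Then

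$$\sup|A_l-A|\le\operatorname{dev}\mathcal S+O(1/l). \tag{4.1}$$

Give $Z$ the inner product $E\int\langle\cdot,\cdot\rangle dt$, and let $\pi_l$ denote averaging over the subintervals. For $t\in I_{|e|}$, define
$$\hat y_e(t)=E\Big[\nabla g^l(x(0))-\int_0^t\nabla_xH^l(r,x,y)\,dr\ \Big|\ e\Big].$$
The function $A_l$ is $C^\infty$. Differentiating it, with $x(t)=\xi-\int_t^\tau v$, gives

$$\nabla_yA_l=v-\pi_l\nabla_yH^l,\qquad\nabla_vA_l=y-\pi_l\hat y,\qquad\nabla_\xi A_l=\tfrac12(\hat y_++\hat y_-)(\tau). \tag{4.2}$$

Apart from $v$ and $y$ themselves, the terms on the right are bounded independently of $\xi$, $v$, $y$ and $l$.

**Lemma 4.2** (passage to trajectories). *Suppose $(v^l,y^l)$ is a critical point of $A_l(\xi^l,\cdot,\cdot)$ for all large $l$, and the points $\xi^l$ are bounded. Then the triples $(\xi^l,\nabla_\xi A_l,A_l)$ at these points have a cluster point in $M(\mathcal S)$.*

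**Proof.** By (4.2), the arcs $x^l_e$ and $\hat y^l_e$ are uniformly bounded and uniformly Lipschitz, and $y^l-\hat y^l\to0$ uniformly. The pair $(x^l,\hat y^l)$ satisfies (2.4), by the tower property of conditional expectation. It also satisfies $\hat y^l_e(0)=\nabla g^l_e(x^l_e(0))$ when $|e|=m$. Along a subsequence it converges uniformly to some $(x,y)$, with weak $L^2$ convergence of the derivatives.

The derivative of $\hat y^l$ is $-\nabla_xH^l$. The difference $\dot x^l-\nabla_yH^l$ is bounded and has mean zero on every subinterval. Hence $\nabla H^l_e(t,x^l_e,y^l_e)$ converges weakly to $(-\dot y_e,\dot x_e)$.

For almost every $t$, the distance of these gradients from the convex set $\operatorname{con}\partial H_e(t,x_e(t),y_e(t))$ tends to zero, by upper semicontinuity of Clarke's gradient. Mazur's lemma gives (2.2). The same upper semicontinuity gives (2.3). Finally, $\nabla_\xi A_l$ converges to the terminal costate by (4.2), and $A_l$ converges to the action (2.5). $\square$

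**Proof of Theorem 2.2.** By (4.2), Lemma 4.1 applies to $A_l(\xi,\cdot,\cdot)$ with the responses in (2.7). By (4.1), it gives a critical value within $\operatorname{dev}\mathcal S+\varepsilon_m+O(1/l)$ of $V_\tau(\xi)$. Now use Lemma 4.2. $\square$

To control the terminal costate, we let the endpoint vary. The use of Sard's theorem below is familiar from the theory of spectral invariants [6].

**Proposition 4.3** (persistence of subgradients). *If $\eta\in\partial V_\tau(\xi)$, then $(\xi,\eta,V_\tau(\xi))$ is persistent.*

**Proof.** The set of persistent triples is closed, and general subgradients are limits of proximal ones [17; Chapter 8]. We may therefore suppose that $\eta$ is proximal. Since $V_\tau$ is Lipschitz, there is then $K>0$ with
$$V_\tau(\xi')\ge\varphi(\xi'):=V_\tau(\xi)+\langle\eta,\xi'-\xi\rangle-K|\xi'-\xi|^2\quad\text{for all }\xi'.$$

Let $\mathcal S$ have order $m$. Put $\delta=\operatorname{dev}\mathcal S+2\varepsilon_m$ and $\varrho=\sqrt{3\delta}$. Choose a smooth function $\chi$ with values in $[0,1]$, supported within distance $\varrho$ of $\xi$, such that $\chi(\xi)=1$ and $|\nabla\chi|\le2/\varrho$. For $0\le\theta\le3\delta$, set
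$$F_\theta(\xi',v,y)=A_l(\xi',v,y)-\varphi(\xi')-\theta\chi(\xi').$$

The function $V_\tau-\varphi-\theta\chi$ has minimum $-\theta$, attained at $\xi$. Apply Lemma 4.1 with $u=(\xi',v)$, $\Psi_1(y)=(\xi,\Psi_0(\xi,y))$ and $\Phi_1=\Phi_0$. For large $l$, it shows that $c(F_\theta)$ is a critical value of $F_\theta$ and
$$|c(F_\theta)+\theta|\le\delta.$$
The continuous function $\theta\mapsto c(F_\theta)$ thus takes every value in $[-2\delta,-\delta]$. By Sard's theorem, we can choose $\theta$ so that $c(F_\theta)$ is not a critical value of $F_0$.

A critical point $(\xi',v,y)$ of $F_\theta$ at this level must have $\xi'\in\operatorname{supp}\chi$, because $F_\theta$ and $F_0$ agree near every other point. At that critical point,
$$|\xi'-\xi|\le\varrho,\qquad|\nabla_\xi A_l-\eta|\le(2K+2)\varrho,\qquad|A_l-V_\tau(\xi)|\le|\eta|\varrho+K\varrho^2+4\delta.$$
By Lemma 4.2, some point of $M(\mathcal S)$ obeys the same bounds. These bounds tend to zero with $\delta$. $\square$

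## 5. Removal of Folds and Method of Characteristics

We next build classical solutions on a tree by evaluating a viscous solution along a random walk. This is a discrete version of the decoupling in [15], with the errors absorbed into the Hamiltonians.

**Proof of Theorem 2.3.** If $\mathcal S$ produces $\varphi$, Theorem 2.2 gives

$$\sup|\varphi-V_\tau|\le\operatorname{dev}\mathcal S+\varepsilon_m. \tag{5.1}$$

It remains to construct systems that nearly attain this bound when its left side is finite.

*A viscous solution.* Fix $\sigma>0$. Let $H^\sigma$ and $g^\sigma$ be mollifications of radius $\sigma$ in the state and costate variables, and solve
$$D_tu+H^\sigma(t,x,\nabla u)=\tfrac12\sigma^2\Delta u,\qquad u(0,\cdot)=g^\sigma.$$
Subtracting $g^\sigma(x)-\int_0^tH^\sigma(r,x,0)\,dr$ from $u$ leads to a semilinear heat equation with zero initial data. Its nonlinearity is bounded at zero gradient and has bounded derivatives of all positive orders in the state and gradient. The standard Duhamel iteration gives a classical solution on $[0,\tau]$. All spatial derivatives of $u$ of positive order are bounded, and by the equation they are Lipschitz in $t$. Below, constants in $O(\cdot)$ may depend on the data, $\sigma$ and $\varphi$, but not on $m$.

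*Functions on the branches.* For $m\ge n$, group the levels into consecutive blocks of between $n$ and $2n-1$ levels. Again let block $j$ occupy $[t_j,t_{j-1}]$ and have length $s_j$, for $j=1,\dots,J$. Read its first $n$ digits as a vector $\omega^j\in\{\pm1\}^n$, and put
$$b_0=0,\qquad b_j=b_{j-1}+\sigma\sqrt{s_j}\,\omega^j,\qquad G_j(x)=u(t_j,x+b_j)-u(t_j,x+b_{j-1}).$$
Then $E|b_j|\le\sigma\sqrt{n\tau}$. Let $\bar G_j$ be the conditional expectation of $G_j$ given the digits of the preceding blocks. For a branch $e$ in block $j$, define

$$u_e(t,x)=u(t,x+b_{j-1})+E[G_j(x)\mid e]-\frac{t-t_j}{s_j}\,\bar G_j(x). \tag{5.2}$$

At $t=t_j$, this equals $u(t_j,x+b_j)$. At $t=t_{j-1}$, its average over two merging branches is $u(t_{j-1},x+b_{j-1})$. Together with the tower property inside the blocks, this gives

$$u_e=\tfrac12(u_{e+}+u_{e-})\quad\text{at every junction.} \tag{5.3}$$

Taylor's formula yields $\bar G_j/s_j=\frac12\sigma^2\Delta u(t_j,x+b_{j-1})+O(\sqrt h)$ and $\nabla G_j=O(\sqrt h)$. The equation for $u$ then implies

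$$|D_tu_e+H^\sigma(t,x,\nabla u_e)|\le\alpha|b_{j-1}|+O(\sqrt h). \tag{5.4}$$

On the two branches of level $1$, add to $u_e$ the term
$$h^{-1}(t-\tau+h)\,[\varphi(x)-u(\tau,x)].$$
This preserves (5.3) before time $\tau$ and makes the average at time $\tau$ equal to $\varphi$. On those two branches it increases the bound (5.4) by at most $h^{-1}\sup|\varphi-u(\tau,\cdot)|+O(1)$.

*The system.* Define
$$H_e(t,x,y)=H^\sigma(t,x,y)-D_tu_e(t,x)-H^\sigma(t,x,\nabla u_e(t,x)),$$
and, for $|e|=m$, let $g_e=u_e(0,\cdot)=g^\sigma(\cdot+b_J)$. These functions have bounded first and second derivatives in $(x,y)$. From (2.1) and (5.4),

$$\operatorname{dev}\mathcal S\le C\sigma+\sup|\varphi-u(\tau,\cdot)|+O(\sqrt h),\qquad C=\gamma+(\alpha+\beta)\tau+\Lambda\sqrt{n\tau}. \tag{5.5}$$

By construction, $D_tu_e+H_e(t,x,\nabla u_e)=0$. Hence the Hamiltonian flow of $H_e$ preserves the relation $y=\nabla u_e(t,x)$. This relation holds at time $0$ by (2.3), and it passes through the junctions by (2.4) and (5.3). Every characteristic tree therefore satisfies
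$$y_e=\nabla u_e(t,x_e),\qquad\dot x_e=\nabla_yH^\sigma(t,x_e,\nabla u_e(t,x_e)).$$
Solved backward from $\xi$, these equations have exactly one solution, and it is a characteristic tree. Its terminal costate is $\nabla\varphi(\xi)$. Along each branch, the derivative of $u_e(t,x_e(t))$ is $\langle y_e,\dot x_e\rangle-H_e$. By (5.3), the action telescopes to $\varphi(\xi)$. Thus $\mathcal S$ produces $\varphi$.

Apply this first to $\varphi=u(\tau,\cdot)$. Letting $m\to\infty$ in (5.1) and (5.5) gives $\sup|u(\tau,\cdot)-V_\tau|\le C\sigma$. For the given $\varphi$, (5.5) now becomes
$$\operatorname{dev}\mathcal S\le\sup|\varphi-V_\tau|+2C\sigma+O(\sqrt h).$$
Let $m\to\infty$ and then $\sigma\searrow0$. $\square$

**Proof of Theorem 2.1.** Part (a) follows from Proposition 4.3 and sign symmetry.

For (b), let $\varphi^\nu$ be the mollification of $V_\tau$ with radius $1/\nu$. These functions are admissible and converge uniformly to $V_\tau$. By Theorem 2.3, if $\nu(m)\to\infty$ slowly enough, there are systems $\mathcal S_m$ with $\operatorname{dev}\mathcal S_m\to0$ that produce $\varphi^{\nu(m)}$ for all large $m$. A persistent triple $(\xi,\eta,\zeta)$ must then be the limit of triples
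$$\big(\xi_m,\ \nabla\varphi^{\nu(m)}(\xi_m),\ \varphi^{\nu(m)}(\xi_m)\big).$$
Hence $\zeta=V_\tau(\xi)$. Upper semicontinuity of Clarke's gradient gives $\eta\in\operatorname{con}\partial V_\tau(\xi)$.

The last assertion follows because $\partial V_\tau(\xi)$ is nonempty for every $\xi$. $\square$

## 6. Sharpness and Growth Conditions

We first show that the power of $m$ in Theorem 2.2 is the right one.

**Example 6.1** (optimality of the exponent). *Let $m=N^2$ for a positive integer $N$, and take $n=1$, $\tau=2\pi$ and*
$$g(x)=2\pi|x|,\qquad H(t,x,y)=N^{-1}\cos(Ny)\sin(mt).$$
*Then $\alpha=0$, $\beta=1$ and $\gamma=2\pi$, independently of $m$. Every characteristic tree of the exact system of order $m$ that ends at $0$ has action $0$, whereas*
$$V(2\pi,0)\ge\frac{8}{3\sqrt m}.$$

**Proof.** Each $I_k$ is a full period of $\sin(mt)$, and $y$ is constant on each branch. Both $\dot x$ and $y\dot x-H$ therefore integrate to zero on each branch. The action is $g(0)=0$.

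For the lower bound we use two facts. An average of affine minorants is an affine minorant. Also, by Lemma 3.1, a minorant $px+c$ of $V_{t'}$ gives the minorant $px+c-\int_{t'}^tH(r,0,p)\,dr$ of $V_t$ for $t>t'$.

Put $a=2/(3\pi^2Nm)$ and $c_k(p)=ka(4\pi^2-p^2)$. We claim that, for $0\le k\le m$,
$$V(kh,x)\ge px+c_k(p)\quad\text{whenever }p\in(2\pi/N)\mathbb Z,\ |p|\le2\pi.$$
This is clear for $k=0$. It holds for $p=\pm2\pi$ and all $k$ by the second fact.

Assume the claim for some $k<m$, and let $|p|<2\pi$. Averaging neighboring minorants at time $kh$ gives minorants with slopes $p\pm\pi/N$. Over the next half period, each of these rises by $2/(Nm)$. Their average has slope $p$, and it rises by another $2/(Nm)$ over the remaining half period. At time $(k+1)h$, its constant term is
$$\tfrac14c_k\Big(p-\frac{2\pi}N\Big)+\tfrac12c_k(p)+\tfrac14c_k\Big(p+\frac{2\pi}N\Big)+\frac4{Nm}=c_k(p)-\frac{2\pi^2ka}{m}+6\pi^2a\ge c_{k+1}(p).$$
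This proves the claim. Finally, $c_m(0)=8/(3N)$. $\square$

With $m=1$, the example also shows that unbranched trajectories can miss the viscosity solution. We do not know whether the logarithm in (2.6) is needed, or whether the exponent improves for time-independent Hamiltonians.

Finally, the global Lipschitz condition on $H$ can be relaxed by truncation.

**Proposition 6.2** (faster growth in the costate). *Assume (A0). Let $H$ be continuous, and Lipschitz in $y$ on each ball uniformly in $(t,x)$. Suppose that*
$$|H(t,x,y)-H(t,x',y)|\le\alpha(1+|y|)\,|x-x'|.$$
*Put $R=(1+\gamma)e^{\alpha\tau}$ and $H_R(t,x,y)=H(t,x,\Pi_Ry)$, where $\Pi_R$ is the projection onto the ball of radius $R$. Then $H_R$ satisfies (A1), and $H$ and $H_R$ have the same exact characteristic trees and actions. The viscosity solution for $H_R$ is the unique viscosity solution for $H$ that is Lipschitz in $x$ uniformly in $t$.*

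**Proof.** Property (A1) for $H_R$ is immediate. For either Hamiltonian, a characteristic tree has $|y_e(0)|\le\gamma$ and $|\dot y_e|\le\alpha(1+|y_e|)$. Averaging preserves balls, so Gronwall's inequality gives $|y_e|\le R-1$ on every branch. The two Hamiltonians agree near all such costates, and hence have the same trees and actions.

Apply Theorem 2.1(a) to $H_R$ at each horizon $t\le\tau$. It shows that all spatial subgradients of the corresponding solution have norm at most $R-1$. That solution is therefore $(R-1)$-Lipschitz in $x$, so it also solves the equation for $H$. Any two solutions for $H$ that are uniformly Lipschitz in $x$ solve the equation for a common truncation $H_{R'}$, and hence coincide. $\square$
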